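# Identification in Missing Data Chain Graphs Beyond the No Self-Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Every directed acyclic graph model that identifies the joint law of data and missingness indicators is a submodel of the no self-censoring model. That model is defined by a chain graph, and it has been left open whether it also marks the limit of identification among chain graphs.

We show that it does not. We consider strictly positive laws on finite state spaces, with no other restriction on the full data law. A chain graph without self-censoring edges identifies almost every joint law, for all numbers of categories, if and only if it has no colluder $L_i\to R_j\leftarrow R_i$. When the blocks of indicators form at most two layers, the same criterion gives identification of every law. An example with five binary variables shows that this fails for three layers. A graph on $k\ge3$ variables that identifies every law can violate $k-2$ of the $k$ no self-censoring independences, and no more.

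For $k\ge4$, we also construct a chain graph in which $k-1$ variables censor themselves directly, yet almost every law is identified for all numbers of categories. With $k$ such variables this is impossible. Once a single self-censoring edge is permitted, deciding this form of identification is #P-hard.

## 1 Introduction

Shpitser [10] and Sadinle and Reiter [9] introduced a model for data missing non-monotonically and not at random. For variables $L_1,\dots,L_k$ with missingness indicators $R_1,\dots,R_k$, it assumes

$$R_i\perp\!\!\!\perp L_i\mid \mathbf R\setminus\{R_i\},\ \mathbf L\setminus\{L_i\},\qquad i=1,\dots,k. \tag{1}$$

This *no self-censoring model* identifies $p(\mathbf L,\mathbf R)$ without restricting the full data law $p(\mathbf L)$. In [10] it comes from a chain graph in which all indicators are joined by undirected edges. A parameter count there shows that directing these edges destroys identification.

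It is natural to ask what happens between these extremes, when some edges among the indicators are directed and others are not. Later work suggests that (1) should still be necessary. Nabi, Bhattacharya and Shpitser [6] proved that it is necessary for directed acyclic graphs (DAGs), and for the mixed graphs that represent hidden variables. The known sufficient condition for chain graphs also implies (1) [7].

We show that chain graphs identify substantially more. For positive laws on finite state spaces, we give a complete criterion for generic identification among chain graphs without self-censoring edges. We determine how many of the independences (1) can be given up when every law must be identified, and how many variables can censor themselves when almost every law must be. We also show that, unless P = NP, no polynomial time criterion for generic identification covers all chain graphs.

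Sections 2 and 3 set up the models and review earlier results. Section 4 proves the criterion, and Section 5 derives a weighting estimator. Section 6 shows that exceptional laws do occur. Section 7 treats direct self-censoring, Section 8 proves the hardness result, and Section 9 concludes.

## 2 Chain Graph Models

Let $V=\{1,\dots,k\}$. Each $L_i$ takes $d_i$ values, with $2\le d_i<\infty$, and is observed exactly when $R_i=1$. Write $M=\{i:R_i=0\}$. For $S\subseteq V$, the subvectors of $l$ inside and outside $S$ are $l_S$ and $l_{-S}$.

A *missingness chain graph* $\mathcal G$ is a chain graph on $\mathbf L\cup\mathbf R$ in which, as in [10], the vertices $\mathbf L$ form a complete DAG, and every edge between $\mathbf L$ and $\mathbf R$ points into $\mathbf R$. A *block* is a connected component of the undirected edges among the indicators. We identify sets of indicators with their index sets, and list the blocks $B_1,B_2,\dots$ in a topological order. The blocks themselves form a DAG. The *depth* of $\mathcal G$ is the largest number of blocks on a directed path in it.

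Let $\mathrm{pa}_L(j)=\{i:L_i\to R_j\}$ and $\mathrm{pa}_R(j)=\{i:R_i\to R_j\}$. The parents and children of a block are those of its members. A *term* of a block $B$ is a pair $(A,P)$, where $A\subseteq B$ is nonempty and complete, and $P\subseteq\bigcap_{j\in A}\mathrm{pa}_R(j)$. Each term carries an arbitrary real function $f_{A,P}$ of the coordinates of $l$ in $\bigcap_{j\in A}\mathrm{pa}_L(j)$.

The model of $\mathcal G$ consists of the strictly positive laws

$$p(l,M=S)=p(l)\prod_B K_B(S,l),\qquad 
K_B(S,l)=\frac{1}{Z_B(S,l)}\exp\Big\{\sum_{A\cup P\subseteq S}f_{A,P}(l)\Big\}. \tag{2}$$

The sum is over terms of $B$. The function $Z_B$ normalizes over $S\cap B$, and depends only on the parents of $B$. This is the usual chain graph factorization [3], with each log potential expanded in monomials of the variables $1-R_j$.

Let $\alpha$ collect the values of all the $f_{A,P}$, and let $\alpha_t$ be the part belonging to $B_t$. By Möbius inversion, $K_{B_t}$ determines $\alpha_t$.

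## 3 Preliminaries, and Prior Work on Identification

Define $q(l)=p(l,M=\emptyset)$ and $\rho_S(l;\alpha)=p(M=S\mid l)/p(M=\emptyset\mid l)$. The observed data law consists of the cells

$$o_S(l_{-S})=\sum_{l_S}q(l)\,\rho_S(l;\alpha),\qquad S\subseteq V. \tag{3}$$

We use $\theta=(q,\alpha)$ as coordinates, and note that $o_\emptyset=q$. It is convenient to let $q$ range over all positive functions. This is harmless, since (3) determines the total mass, and rescaling $q$ does not affect identification. The parameter space $\Theta$ is then a connected open subset of a Euclidean space, on which (3) is real analytic.

A law is *identified* if no other law in the model has the same observed data law. We call $\mathcal G$

- *everywhere identified* if, for all $d_1,\dots,d_k$, every law in its model is identified;
- *generically identified* if, for all $d_1,\dots,d_k$, Lebesgue almost every law in its model is identified.

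The second notion is customary for latent variable models [1]. It demands uniqueness in the whole model, not merely in a neighborhood. The sets of non-identified laws considered below are semialgebraic in $(q,e^\alpha)$, and hence measurable.

An edge $L_i\to R_i$ is *self-censoring*, and a configuration $L_i\to R_j\leftarrow R_i$ is a *colluder* [2]. A DAG is everywhere identified exactly when it has neither, and its model then satisfies (1) [6].

Say that a block is *mixed for $i$* if both $L_i$ and $R_i$ are among its parents, and *mixed* if this holds for some $i$. Phung, Reese, Shpitser and Bhattacharya [7] give an identification procedure for graphs in which no $R_i$ lies in the Markov blanket of $L_i$. For our graphs, this excludes self-censoring edges and all mixed blocks. They note that completeness has not been shown for chain graphs. Corollary 1 shows that it fails.

Other work goes beyond (1) by adding assumptions that are not graphical. Colluders can be handled under rank conditions [12], and self-censoring under a completeness condition [4]. Both rely on dependence among the data variables. Instruments for nonresponse give identification when the form of the missingness model is restricted, for instance to a separable logistic model [11]. Semiparametric estimation under (1) is developed in [5].

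## 4 Missingness Models Without Colluders

Call $\mathcal G$ *admissible* if it has no self-censoring edge and no colluder. In an admissible graph, $f_{A,P}$ does not depend on $l_{A\cup P}$. Mixed blocks can still occur, the smallest example being

$$L_1\to R_2-R_3\leftarrow R_1 .$$

Here $L_1$ and $R_1$ interact through the normalizing function, so (1) can fail. However, the normalizing function has no parameters of its own, which leaves room for identification.

Our first lemma is the recursion of [9], stated for a ratio of two laws.

**Lemma 1** *Let $\mu_S,\mu'_S$, for $S\subseteq A$, be positive functions of $l$ with $\sum_{l_S}\mu_S=\sum_{l_S}\mu'_S$. Put $D_S=\log(\mu'_S/\mu_S)$. If $D_S-D_{S\setminus\{i\}}$ is free of $l_i$ whenever $i\in S$, then $\mu_S=\mu'_S$ for all $S$.*

*Proof:* We have $D_\emptyset=0$. If $D$ vanishes on the proper subsets of $S$, then $D_S$ is free of $l_S$. Thus $e^{D_S}$ factors out of the sum over $l_S$, and must equal 1. □

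**Lemma 2** *Let $\mathcal G$ be admissible. Let $I$ be a union of blocks with $\mathrm{pa}_R(j)\subseteq I$ for all $j\in I$, and let $B\subseteq I$ be a block with no child in $I$. Then the margins $p(l_{-S},M\cap I=S)$, $S\subseteq I$, determine $K_B$.*

*Proof:* Take two laws with the same margins, and fix a term $(A,P)$ of $B$. For $a\subseteq A$, define

$$\mu_a=p(l_{-P},M\cap I=P\cup a),\qquad g_a=\sum_{\emptyset\ne A'\subseteq a}\ \sum_{P'\subseteq P}f_{A',P'},$$

and use primes for the second law. Changing the indicators in $B$ affects no other kernel in $I$, and does not affect $Z_B$. Hence

$$p(l,M\cap I=P\cup a)=p(l,M\cap I=P)\,e^{g_a}.$$

Every member of $A$ is a child of every member of $P$. Since there is no colluder, $g_a$ is free of $l_P$. Summing over $l_P$ gives $\mu_a=\mu_\emptyset e^{g_a}$.

By assumption $\mu_\emptyset=\mu'_\emptyset$. Since there is no self-censoring edge, $g_a-g_{a\setminus\{i\}}$ is free of $l_i$. Lemma 1 therefore gives $g_A=g'_A$. This holds for every term, so induction on $|A\cup P|$ gives $f_{A,P}=f'_{A,P}$. □

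**Theorem 1** *Let $\mathcal G$ be a missingness chain graph.*

*(a) If $\mathcal G$ is not admissible, the uniform law is not identified.*

*(b) If $\mathcal G$ is admissible, every law with $\mathbf R\perp\!\!\!\perp\mathbf L$ is identified.*

*(c) If $\mathcal G$ is admissible and no mixed block has a child, $\mathcal G$ is everywhere identified.*

*In particular, a graph of depth at most two is everywhere identified if and only if it is admissible.*

*Proof:* (a) Let $\chi(l_i)$ be a nonzero function with sum zero and $|\chi|<1$. For an edge $L_i\to R_i$, take $p\propto1+\chi(l_i)(1-r_i)$. For a colluder $L_i\to R_j\leftarrow R_i$, take $p\propto1+\chi(l_i)(1-r_i)(2r_j-1)$. Each law lies in the model and has the same observed data law as the uniform law.

(b) Suppose a second law has the same observed data law and the same kernels after $B_t$. These kernels are free of $l$. With $I=B_1\cup\dots\cup B_t$, dividing $o_S$ by their product gives $p(l_{-S},M\cap I=S)$ for each $S\subseteq I$. By Lemma 2 the kernels of $B_t$ agree. Backward induction on $t$ finishes the proof.

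(c) If $B$ is not mixed for $i$, then

$$K_B(S,l)/K_B(S\setminus\{i\},l)\quad\text{is free of }l_i. \tag{4}$$

Indeed, if $i\in B$, the ratio involves only terms with $i\in A$. If $R_i$ is a parent of $B$, then $L_i$ is not. In all other cases the ratio is 1.

Take two laws with the same observed data law. By Lemma 2 with $I=V$, their kernels agree on every mixed block. These kernels cancel from the ratio of the two laws. By (4), Lemma 1 applies to $\mu_S=p(l,M=S)$, so the laws are equal.

Finally, a mixed block has an indicator among its parents, so at depth at most two it has no child. □

**Corollary 1** *For $k\ge3$, the largest number of the independences (1) that can fail at a law of an everywhere identified missingness chain graph is $k-2$.*

*Proof:* Such a graph is admissible. By (4), the $i$th independence holds unless some block is mixed for $i$. If mixed blocks exist, consider the last one. It has at least two members, since there is no colluder, and no block is mixed for any of them. So at least two independences hold.

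For attainment, use the edges $L_i\to R_{k-1}-R_k\leftarrow R_i$ for $i\le k-2$. This graph is admissible and has depth two. Let $l_i\in\{0,1\}$, and set

$$f_{\{k-1\},\emptyset}=\sum_{i\le k-2}l_i,\qquad f_{\{k\},\{i\}}=f_{\{k-1,k\},\emptyset}=1,$$

with all other terms zero. With $x=\exp\sum_{i\le k-2}l_i$, we obtain

$$\rho_{\{i\}}=\frac{2+(1+e)x}{1+e+(1+e^2)x},\qquad i\le k-2.$$

This is strictly monotone in $x$, so it depends on $l_i$, and the $i$th independence fails. □

Every positive observed data law has an extension satisfying (1) [9]. Consequently, no everywhere identified model contains both the no self-censoring model and this example.

The difference matters for the full data law too. Take $k=3$ in the example, with $p(l)$ uniform. The extension satisfying (1) is $p(l_2,l_3)\,p(r)\,p(l_1\mid r_2,R_1=1)$. It computes $E[L_1]$ by averaging $E[L_1\mid R_2,R_1=1]$ over $p(R_2)$, whereas the correct weights are $p(R_2\mid R_1=1)$. The answers differ, because $R_2$ depends on both $L_1$ and $R_1$.

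We now turn to arbitrary depth. Lemma 2 cannot simply be iterated, since the margins it needs involve variables censored by later blocks. We first show that, when the later kernels are known, the rows in which those variables are observed leave only countably many candidates. The remaining rows will then eliminate the false ones.

**Lemma 3** *Let $\mathcal G$ be admissible, let $I=B_1\cup\dots\cup B_t$, and put $\Psi(\theta)=(\alpha_{>t},(o_S)_{S\subseteq I})$. For almost every $\theta$, the set $\Psi^{-1}(\Psi(\theta))$ is countable.*

*Proof:* We claim that the derivative of $\Psi$ is injective at $q\equiv1$, $\alpha=0$. A vector $\delta$ in its kernel has no component along $q$ or $\alpha_{>t}$. Suppose $\delta\neq0$, and let $B$ be the last block in which it has a nonzero component. Among the terms of $B$ with $\delta_{A,P}\ne0$, choose one with $A\cup P$ minimal.

Let $D_S$ be the derivative of $\log\rho_S$ along $\delta$. Since $\rho_S\equiv1$ at this point, $\sum_{l_S}D_S=0$ for all $S\subseteq I$. Earlier kernels do not depend on the indicators in $A$, and later kernels are unperturbed. By minimality,

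$$D_{A\cup P}-D_P=\delta_{A,P}.$$

The left side sums to zero over $l_{A\cup P}$, while the right side is free of $l_{A\cup P}$. So $\delta_{A,P}=0$, a contradiction.

Choose $\dim\Theta$ coordinates of $\Psi$ whose Jacobian is nonsingular at this point, and call the resulting map $\psi$. Its critical set $E$ is the zero set of a nonzero analytic function, so it is null. By Sard's theorem $\psi(E)$ is null. Off $E$, the map $\psi$ is a local diffeomorphism, so $\psi^{-1}(\psi(E))$ is null as well. Any other $\theta$ has a $\psi$-fiber consisting of regular points. That fiber is discrete, hence countable, and it contains the $\Psi$-fiber. □

**Lemma 4** *A missingness chain graph is not generically identified if it contains (a) a colluder $L_i\to R_j\leftarrow R_i$, (b) an edge $L_i\to R_i$ into a block with no indicator among its parents, or (c) an edge $L_i\to R_i$ into a block of size one.*

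*Proof:* It suffices to find numbers of categories for which the derivative of (3) has a nontrivial kernel at every $\theta$. Indeed, by analyticity the rank is maximal on an open set with null complement. On that set, the constant rank theorem gives fibers of positive dimension.

Let $d_i>3^{k-1}$, and let all other variables be binary. Keep $q$ fixed, and let $\delta(l_i)$ be a small function. In case (a), add $\delta$ to $f_{\{j\},\{i\}}$. In case (b), add it to $f_{\{i\},\emptyset}$. In case (c), multiply the conditional probability of $R_i=1$ by $e^{\delta}$.

In each case $\rho_S$ is unchanged for $i\notin S$; in (b) this is because $Z_B$ cancels from $\rho_S$. So $d_i$ independent directions affect only the $3^{k-1}$ cells in which $L_i$ is missing. □

**Theorem 2** *A missingness chain graph without self-censoring edges is generically identified if and only if it has no colluder.*

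*Proof:* Necessity is Lemma 4(a). For sufficiency, let $\mathcal N_t$ be the set of $(q,\alpha)$ for which some $(q,\alpha')$ has the same observed data law, with $\alpha'_{>t}=\alpha_{>t}$ and $\alpha'_t\ne\alpha_t$. Every non-identified law lies in some $\mathcal N_t$. We fix $t$ and show that $\mathcal N_t$ is null.

Let $I=B_1\cup\dots\cup B_t$ and $C=V\setminus I$. Fix $(q,\alpha)$ with a countable fiber in Lemma 3, and define the countable set

$$\mathcal A=\{\alpha':\Psi(q,\alpha')=\Psi(q,\alpha),\ \alpha'_t\ne\alpha_t\}.$$

Consider multiplying $q$ by a positive function $\gamma(l_C)$. For $S\subseteq I$, the factor $\gamma$ comes out of the sum (3). Hence any $\alpha'$ witnessing $(\gamma q,\alpha)\in\mathcal N_t$ belongs to $\mathcal A$, which does not depend on $\gamma$.

A fixed $\alpha'\in\mathcal A$ is such a witness only if

$$\sum_{l_S}\gamma(l_C)\,q(l)\{\rho_S(l;\alpha)-\rho_S(l;\alpha')\}=0\quad\text{for all }S\subseteq V\text{ and all }l_{-S}. \tag{5}$$

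These equations are linear in $\gamma$. Suppose every real function $\gamma$ solves them. Taking indicators of single values of $l_C$ gives

$$\sum_{l_S}q(l)\{\rho_{S\cup T}(l;\alpha)-\rho_{S\cup T}(l;\alpha')\}=0\quad\text{for all }S\subseteq I,\ T\subseteq C\text{ and all }l_{-S}.$$

Summing over $T$ shows that $(q,\alpha)$ and $(q,\alpha')$ have the same margins $p(l_{-S},M\cap I=S)$. Lemma 2 then gives $\alpha'_t=\alpha_t$, a contradiction.

Thus (5) defines a proper subspace. The set of $\gamma$ with $(\gamma q,\alpha)\in\mathcal N_t$ lies in a countable union of proper subspaces, and is null. This holds for almost every $(q,\alpha)$. By Fubini's theorem, there is a positive $\gamma$ for which $\{(q,\alpha):(\gamma q,\alpha)\in\mathcal N_t\}$ is null. Since $\mathcal N_t$ is the image of this set under an invertible linear map, it is null too. □

For DAGs, Lemma 4 and Theorem 1 show that generic and everywhere identification coincide, and both reduce to the criterion of [6]. Section 6 shows that the two notions differ for chain graphs.

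## 5 Estimation

The pseudo-likelihood of [10] relies on (1), but inverse probability weighting does not. Let $\hat o_S$ be the empirical cell frequencies of $n$ independent rows. Let $\hat\alpha$ minimize

$$Q_n(\alpha)=\sum_S\sum_{l_{-S}}\Big\{\hat o_S(l_{-S})-\sum_{l_S}\hat o_\emptyset(l)\rho_S(l;\alpha)\Big\}^2$$

over a compact set containing the true value $\alpha_0$. No model for $p(\mathbf L)$ is involved.

**Corollary 2** *If the true law is identified, then $\sum_l g(l)\,\hat o_\emptyset(l)/p(M=\emptyset\mid l;\hat\alpha)$ converges almost surely to $E[g(\mathbf L)]$, for every function $g$.*

*Proof:* By the law of large numbers, $Q_n$ almost surely converges uniformly on the compact set. Its limit is continuous and, by identification, vanishes only at $\alpha_0$. So $\hat\alpha\to\alpha_0$, and the claim follows by continuity. □

## 6 A Five Variable Example

**Theorem 3** *There is an admissible graph of depth three on five binary variables, and two laws in its model, with equal observed data laws and different full data laws.*

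*Proof:* The undirected edges are $R_2-R_4-R_3$, so the blocks are $\{1\}$, $\{2,3,4\}$ and $\{5\}$. The parents are given below, and the graph is visibly admissible.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\mathrm{pa}_L(j)$ | 4, 5 | 4, 5 | 2, 4, 5 | 1, 2 | 1 |
| $\mathrm{pa}_R(j)$ | none | 1 | 1 | none | 2, 3 |

Let $l_j\in\{-1,1\}$ and $s_j=1-2r_j$. Define functions on $\{-1,1\}$ by

$$t(1)=109,\quad t(-1)=3,\qquad b_{-1}(1)=5,\quad b_{-1}(-1)=1,\qquad b_1(1)=1,\quad b_1(-1)=45.$$

For $\zeta=\pm1$, put $\sigma=\zeta l_4l_5$ and $\tau=l_1l_2$, and define $p_\zeta$ by

$$\begin{aligned}
p_\zeta(l,r_1)&\propto t(\tau)\,2^{(1-r_1)\sigma/2},\\
p_\zeta(r_2,r_3,r_4\mid l,r_1)&\propto t(\tau s_4)\,\big(2^{(1-r_1)\sigma}13^{s_4}\big)^{(s_2+l_2s_3)/2},\\
p_\zeta(R_5=1\mid l,r_1,\dots,r_4)&=b_{s_2}(l_1s_3)/50.
\end{aligned}$$

Expanding the power in the second line shows that both laws factorize according to the graph. The normalizing constant in the first line does not depend on $\zeta$. That line gives $E_\zeta[L_4L_5]=\zeta(3-2\sqrt2)$, so the full data laws differ.

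Observed cells with $R_1=1$ do not depend on $\zeta$. Neither do cells with $R_4=0$ or $R_5=0$, since changing the sign of $l_4$ or of $l_5$ exchanges the two laws. It remains to consider $R_1=0$ and $R_4=R_5=1$.

Let $z(x)=x+2+1/x$, so that $z(26)=729/26$ and $z(13/2)=225/26$. When $r_1=0$, the normalizing constant in the second line is

$$\sum_{s_4}t(\tau s_4)\,z(2^\sigma13^{s_4})=\frac{729\,t(\sigma\tau)+225\,t(-\sigma\tau)}{26}=\frac{80136}{26\,v(\sigma\tau)},$$

where $v(1)=1$ and $v(-1)=3$.

Put $\epsilon=l_2s_3$. Then $l_1s_3=\tau\epsilon$, and $t(\tau)t(-\tau)$ is constant. After summing over $l_1$, the probabilities in question equal a common constant times

$$2^{(\sigma+1)/2}\,(2^\sigma/13)^{(s_2+\epsilon)/2}\sum_{\tau=\pm1}v(\sigma\tau)\,b_{s_2}(\tau\epsilon).$$

This expression takes the following values.

| $(s_2,\epsilon)$ | $(-1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(1,1)$ |
|---|---|---|---|---|
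| $\sigma=1$ | 16 | 208 | 96 | 544/13 |
| $\sigma=-1$ | 16 | 208 | 136 | 24/13 |

When $s_2=-1$, the two rows agree. When $s_2=1$, the variable $L_2$ is missing, so only the sum over $\epsilon$ is observed. This sum is $1792/13$ in both rows. □

So the null set in Theorem 2 cannot be removed, and the depth bound in Theorem 1 is sharp.

## 7 Self-Censoring in All Variables but One

By Lemma 4(c), one self-censoring edge prevents generic identification in a DAG. In a chain graph, an indicator can instead serve as an instrument in the sense of [11], with the graph supplying the restriction that an instrument needs. Here and in Section 8, we use the identity

$$\det\big(\beta x_ay_b+\gamma\big)_{a,b=1,2}=\beta\gamma\,(x_1-x_2)(y_1-y_2). \tag{6}$$

For $k\ge4$, take the edges $R_1\to R_2$, $R_2-R_i$ for $i\ge3$, and $L_i\to R_i$ for $i\ge2$. With $m_i=1-r_i$, the model is

$$p(r\mid l)=\frac{p(r_1)}{Z_{r_1}(l)}\,F_{r_1}(l_2)^{m_2}\prod_{i\ge3}\big\{a_i(l_i)\,c_i^{m_2}\big\}^{m_i}, \tag{7}$$

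where $F_0,F_1,a_i$ are arbitrary positive functions and the $c_i$ are positive constants.

**Theorem 4** *A law in model (7) is identified, for any positive $p(l)$, provided that $F_0(l_2)\ne F_1(l_2)$ for all $l_2$, every $c_i\neq1$, and $a_3,a_4$ are not constant. For $k\ge4$, the largest number of self-censoring edges in a generically identified missingness chain graph is $k-1$.*

*Proof:* Put $h_i=(1+a_i)/(1+c_ia_i)$ and $H=\prod_{i\ge3}h_i$. Each $h_i$ is a strictly monotone function of $a_i$. Summation gives $Z_r=(H+F_r)\prod_{i\ge3}(1+c_ia_i)$, so

$$\rho_{\{1\}}=\frac{p(R_1=0)}{p(R_1=1)}\cdot\frac{H+F_1}{H+F_0}.$$

This function is free of $l_1$, so it equals $o_{\{1\}}/\sum_{l_1}q$. The first factor is observed, and therefore so is the second, which never equals 1. Any law with the same observed data law thus has $F'_0\ne F'_1$ everywhere, and satisfies

$$\frac{H'+F'_0}{F'_1-F'_0}=\frac{H+F_0}{F_1-F_0}. \tag{8}$$

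Fixing $l_2$ gives $H'=\beta H+\gamma$ for constants $\beta\ne0$ and $\gamma$. Choose two values of $l_3$ at which $h_3$ differs, do the same for $l_4$, and fix the other coordinates. The resulting $2\times2$ tables of $H$ and $H'$ both have rank one, so (6) gives $\gamma=0$. Since $H$ is not constant, (8) now yields $F'_r=\beta F_r$ for $r=0,1$. The cell $o_{\{2\}}=\sum_{l_2}qF_1$ forces $\beta=1$.

Next, $o_{\{2,i\}}=c_i\sum_{l_2}F_1\,o_{\{i\}}$, so $c'_i=c_i$. From $H'=H$ we get $h'_i=\lambda_ih_i$ for constants $\lambda_i$. If $\lambda_i\ne1$, then $a'_i-a_i$ has the same strict sign at every $l_i$. This contradicts the equality of the cells $o_{\{i\}}=\sum_{l_i}qa_i$. So all parameters agree.

The stated conditions hold almost everywhere, so $k-1$ edges are attained. With $k$ edges, Lemma 4(b) applies to the first block. □

In contrast to [4], no dependence among the data variables is needed. They may be mutually independent.

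## 8 Parameter Counting

In [10], identification is explained by comparing the number of parameters with the number of observed cells. With a self-censoring edge present, such a comparison can decide the question and still be intractable to carry out.

Let $\Gamma$ be an undirected graph on a set $X$ that is not complete. Let $N$ be its number of complete subsets, including the empty set. For $s\ge1$, define $\mathcal G(\Gamma,s)$ on the index set $\{0\}\cup X\cup Y\cup J$, where $Y$ is a copy of $X$ and $|J|=s$. Its edges into and among the indicators are as follows.

- The indicators in $X$ are joined according to $\Gamma$, and those in $Y$ form a clique.
- Each indicator in $X$ is joined by undirected edges to $R_0$ and to its copy in $Y$.
- Each indicator in $J$ points to every indicator in $Y$.
- $L_0$ points to $R_0$ and to every indicator in $X$.

This graph has depth two, no colluder, and one self-censoring edge. Write $v=l_0$, $P=M\cap J$, $a=M\cap X$ and $b=M\cap Y$, regarding $b$ as a subset of $X$. The kernel of the block $\{0\}\cup X\cup Y$ is

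$$\frac{u_v(a)\,e_v(a)^{1-r_0}\,\kappa(a,b)\,w_P(b)}{Z(P,v)},\qquad \kappa(a,b)=\prod_{x\in a\cap b}c_x .$$

Here $\log u_v(a)$ and $\log e_v(a)$ are sums of free parameters indexed by the complete subsets of $a$, except that $u_v(\emptyset)=1$. In particular, $e_v$ has $N$ parameters for each $v$. Each $w_P$ is an arbitrary positive vector with $w_P(\emptyset)=1$. In matrix notation,

$$Z(P,v)=z_v^\top\kappa\,w_P,\qquad z_v(a)=u_v(a)\{1+e_v(a)\}.$$

**Lemma 5** *The graph $\mathcal G(\Gamma,s)$ is generically identified if $N\le2^s-2$, and is not if $N\ge2^s$.*

*Proof:* Suppose $N\ge2^s$. Let $k$ be the number of variables, take $d_0>3^{k-1}$, and make the other variables binary. Vary only the $Nd_0$ parameters of the $e_v$, keeping $q$ fixed. Cells with $R_0=1$ depend on them only through the $(2^s-1)d_0$ ratios $Z(P,v)/Z(\emptyset,v)$. There are $3^{k-1}$ other cells. The derivative in these directions therefore has rank less than $Nd_0$, and we conclude as in Lemma 4.

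Now suppose $N\le2^s-2$. If $0\notin S$, then $\rho_S$ is free of $l_S$, so (3) determines it. The ratios

$$\rho_{P\cup a\cup b}/\rho_P=u_v(a)\,\kappa(a,b)\,w_P(b)$$

then determine $u$, $w$ and $\kappa$. The law of $M\cap J$ is observed, so $\rho_P$ determines $Z(P,v)/Z(\emptyset,v)$. A law with the same observed data law can thus differ only in the $e_v$. For each $v$, there must be a $\lambda>0$ with

$$(z'_v-\lambda z_v)^\top\kappa\,w_P=0\quad\text{for all }P\subseteq J. \tag{9}$$

We apply a standard dimension count. Fix $v$ and all true parameters other than $w$, with every $c_x\ne1$. Then $\kappa$ is a tensor product of invertible $2\times2$ matrices. Consider the triples $(e'_v,\lambda,w)$ satisfying (9) with $z'_v\ne\lambda z_v$.

At such a triple, $\kappa^\top(z'_v-\lambda z_v)$ is nonzero. It cannot be supported on the coordinate $\emptyset$ alone, since $w_P(\emptyset)=1$. So each of the $2^s$ equations has a nonzero derivative in the free coordinates of its own $w_P$. The triples form a manifold of dimension

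$$\dim w+N+1-2^s<\dim w,$$

whose projection to $w$ is null. At almost every law, (9) therefore forces $z'_v=\lambda z_v$, that is, $e'_v=\lambda e_v+\lambda-1$.

Choose non-adjacent $x,x'\in X$. On the subsets of $\{x,x'\}$, both $e_v$ and $e'_v$ form $2\times2$ tables of rank one. Almost everywhere, $e_v(\{x\})$ and $e_v(\{x'\})$ differ from $e_v(\emptyset)$. Then (6) gives $\lambda(\lambda-1)=0$, so $e'_v=e_v$. □

**Theorem 5** *Deciding whether a missingness chain graph is generically identified is #P-hard under polynomial time Turing reductions. This holds even for graphs of depth two with no colluder and exactly one self-censoring edge.*

*Proof:* Counting the independent sets of a graph is #P-complete [8]. By complementation, so is computing the number $N_0$ of complete subsets of a graph $\Gamma_0$ on $n\ge1$ vertices.

Fix $1\le T\le2^n$. For each power $2^j$ in the binary expansion of $2^{n+1}-T$, add to $\Gamma_0$ a disjoint clique on $j$ vertices and an isolated vertex. Together these contribute exactly $2^j$ new complete subsets. Then add a vertex adjacent to all others, which doubles the count. The resulting graph $\Gamma$ is not complete, has $O(n^2)$ vertices, and has

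$$N=2^{n+2}+2(N_0-T).$$

By Lemma 5, $\mathcal G(\Gamma,n+2)$ is generically identified if and only if $N_0<T$. Binary search over $T$ computes $N_0$. □

## 9 Conclusions

The no self-censoring model contains all everywhere identified DAG models, but not all everywhere identified chain graph models. For positive laws on finite state spaces and graphs without self-censoring edges, the colluder is the only obstruction to generic identification. Longer configurations $L_i\to\circ-\dots-\circ\leftarrow R_i$ can violate (1) without obstructing it. Self-censoring edges can be tolerated at all variables but one, although one such edge already makes the general decision problem #P-hard.

Some questions remain. At depth three or more, we have not characterized the everywhere identified graphs, and Theorem 3 shows that admissibility is not enough. Our criteria concern the joint law of data and indicators, and the full data law alone may be identified in further cases. Finally, the proof of Theorem 2 uses finite dimensionality, so continuous variables will need a different argument.
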